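\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{Coded Caching with Shared Caches and Known Future Demands: Fundamental Limits of the Coding Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online coded caching, the caches are refilled only from what they hear on the shared link. We determine how much coding can help in such a network when the future demands are known. There are $\Lambda$ shared caches, initially empty and each of size at least one file. The link and the decoding are error-free, and the cost is the total delivery time. For equal caches and every request sequence, we show that any scheme, with arbitrary nonlinear coding in the caches and on the link, can be replaced by one that stores and sends only whole files. The replacement uses $1+\epsilon$ times the memory and, for fixed $\epsilon>0$, $O(\log\log\Lambda)$ times the delivery time. A binary linear code shows that this order is the best possible. With $D$ distinct cache sizes and doubled memory, the largest gain is $\Theta(\log D+\log\log\Lambda)$. If the coded scheme uses uncoded prefetching, its gain over uncoded broadcast of subfiles with doubled memory is at most $4$. Finally, we give an online whole-file policy with doubled memory that looks ahead by twice as many distinct files as the original caches can jointly hold. It is $32$-competitive against all schemes with uncoded prefetching and, for equal caches, $O(\log\log\Lambda)$-competitive against all schemes.
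\end{abstract}

\section{Introduction}
A cache reduces the load on a network by holding content close to the users who may ask for it. When several caches listen to one broadcast link, a single coded transmission can serve many of them \cite{MN}. The resulting gain over uncoded delivery can grow linearly with the number of caches. Such gains persist under decentralized placement \cite{MNdec} and when each cache is shared by many users \cite{PUE}.

In \textit{online} coded caching \cite{PMN}, requests arrive slot after slot, and a cache can be updated only from its previous content and the current transmission. Peter and Rajan \cite{PR} extended the coded least recently sent (LRS) scheme of \cite{PMN} to shared caches. For distinct demands, they proved that its delivery in each slot is optimal given the cache contents. This leaves open how small the total delivery time of a whole request sequence can be.

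For a single cache, the corresponding question is classical. Belady's rule \cite{Bel} is the best paging policy when the sequence is known, and it is the benchmark of competitive analysis \cite{ST}. Maddah-Ali and Niesen \cite{MN} asked for guarantees of this kind, on individual sequences, for coded caching. The benchmark is then the best coded scheme that knows the future. It may mix many files in its memory, keep the mixtures for a long time, and use them to cancel interference much later.

We show that this benchmark is nearly attained without any coding. For $\Lambda$ equal caches, slightly larger caches and a factor of order $\log\log\Lambda$ in delivery time make up for every code, and no smaller order suffices. Thus a coding gain that is linear in $\Lambda$, and survives a constant-factor increase in memory, requires uncertainty about the demands.

\subsection{Related Work}
The analysis in \cite{PMN} assumes a Markov model for the popular files. Its offline benchmark knows the popular set but not the future requests, and is explicitly distinguished there from the benchmark of \cite{ST}. Adversarial requests have been studied through regret against a fixed placement \cite{BBS,NRK}. Coded caching with deadlines \cite{NMdelay,GR} also starts from a fixed placement. Coded data shuffling \cite{AT} updates the caches from the link, for demands that partition the library. Lookahead for a single cache is treated in \cite{Alb,MMRS}.

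The closest result in spirit is due to Engebretsen and Sudan \cite{ES}. They proved by an entropy argument that coding does not asymptotically improve on harmonic broadcasting of a video. Coding gaps for completion times in undirected networks are studied in \cite{HWZ,EGP}. These works do not cover finite caches with arbitrary request sequences, and we know of no earlier bound sublinear in $\Lambda$ for that problem.

Our proofs borrow several tools. The set function in Section~\ref{sec:expose} is a standard polymatroid construction \cite{Lov}, and the monotonicity of its minimizers is an instance of \cite{Top}. Summing information over a tree of time intervals is in the spirit of \cite{PD}. Section~\ref{sec:uncoded} uses the acyclic bound of index coding \cite{BBJK}, which also underlies the converse in \cite{PR}, and a simple contention resolution step \cite{CVZ}.

\subsection{Contributions}
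All results concern the total delivery time, with initially empty caches of size at least one file and zero-error decoding.
\begin{itemize}
\item Every coded scheme is converted into a whole-file scheme with $1+\epsilon$ times the memory. For fixed $\epsilon$ and $D$ distinct cache sizes, the delivery time grows by a factor $O(\log D+\log\log\Lambda)$. The factor does not depend on the library, the users or the number of slots (Section~\ref{sec:scheme}).
\item A linear code with coded prefetching matches this bound. For equal caches, the largest gain is determined up to an absolute constant for every memory factor between $2$ and $\Lambda$ (Sections~\ref{sec:large} and~\ref{sec:converse}).
\item Under uncoded prefetching, the largest gain over uncoded broadcast of subfiles with $1+\epsilon$ times the memory is $\Theta(1/\epsilon)$ as $\epsilon\to0$ (Section~\ref{sec:uncoded}).
\item With doubled memory, a lookahead of twice the total cache size, counted in distinct files, suffices to obtain these guarantees up to constant factors. For unit caches, this much lookahead is necessary up to a factor $O(\log\log\Lambda)$ (Section~\ref{sec:online}).
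\end{itemize}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$. Intervals such as $(u,v]$ are sets of integers and may be empty. The symbol $\log$ denotes the binary logarithm. Entropies are measured in units of $F$ bits, where $F$ is the file size. For a set $A$ of file indices, $W^A=(W^n:n\in A)$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Paper Outline}
Sections~\ref{sec:model} and~\ref{sec:prelim} give the model and two elementary tools. The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:scheme}--\ref{sec:online}. Section~\ref{sec:ex} contains examples.

\section{System Model}\label{sec:model}
A server holds $N$ independent files $W^1,\dots,W^N$, each uniform on $\{0,1\}^F$. An error-free broadcast link connects it to $\Lambda$ helper caches and their users. Cache $\lambda$ has size $M_\lambda\ge1$ files, and $\M=(M_1,\dots,M_\Lambda)$. There are finitely many slots $t=1,2,\dots$, and $Z_\lambda(t)$ is the content of cache $\lambda$ at the start of slot $t$. Every $Z_\lambda(1)$ is empty. A slot has three phases.

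\noindent\textit{a) Request phase:} The users attached to cache $\lambda$ request a set $\R_\lambda(t)\subseteq[N]$ of files. These sets are arbitrary. In particular, demands may repeat, and the user-to-cache association may change from slot to slot.

\noindent\textit{b) Delivery phase:} The server sends a binary string $X_t$, which is a function of the library. Its length does not depend on the file contents. Each $W^n$ with $n\in\R_\lambda(t)$ must be a function of $(Z_\lambda(t),X_t)$.

\noindent\textit{c) Cache update phase:} The new content $Z_\lambda(t+1)$ is a function of $(Z_\lambda(t),X_t)$ that takes at most $2^{M_\lambda F}$ values.

Except in Section~\ref{sec:online}, all these functions may depend on the entire request sequence. As usual, control information about the requests is not charged.

\noindent\textit{Performance measure:} The total delivery time is $T=\sum_t|X_t|/F$. For a fixed request sequence, we take its infimum over $F$ and over one of four classes of schemes:
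\begin{itemize}
\item $T^*(\M)$: all schemes;
\item $T_u(\M)$: schemes with \textit{uncoded prefetching}, in which each $Z_\lambda(t)$ is a fixed subset of the library bits;
\item $T_p(\M)$: \textit{plain} schemes, in which each $X_t$ is also such a subset;
\item $T_w(\M)$: \textit{whole-file} schemes, in which all these subsets are unions of files.
\end{itemize}
Thus $T^*\le T_u\le T_p\le T_w$. A randomized or online scheme is covered once its random choices and the requests are fixed. An initial placement can be sent in slot $1$ at a cost of at most $\sum_\lambda M_\lambda$. With this convention, the coded LRS schemes of \cite{PMN,PR} belong to the second class.

\section{Preliminaries}\label{sec:prelim}
\subsection{Piercing Intervals}
If a finite family of nonempty intervals has at most $m$ pairwise disjoint members, then some set of at most $m$ points meets all its members. To find it, repeatedly pick the smallest right endpoint of an interval not yet met. The intervals that supply these points are pairwise disjoint.

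\subsection{A Linear Program for Plain Schemes}
Suppose that file $n$ is requested at cache $\lambda$ in slot $t$ or later, and let $t'$ be the first such slot. We call $J(\lambda,t,n)=[t,t']$ a \textit{window}. Put $M_\lambda(1)=0$ and $M_\lambda(t)=M_\lambda$ for $t>1$. Consider the program
\begin{equation}\label{eq:lp}
\begin{aligned}
\min_{y,v\ge0}\quad&\textstyle\sum_{n,t}y_{n,t}\\
\text{s.t.}\quad&\textstyle v_{\lambda,t,n}+\sum_{s\in J(\lambda,t,n)}y_{n,s}\ge1&&\text{for all windows},\\
&\textstyle\sum_n v_{\lambda,t,n}\le M_\lambda(t)&&\text{for all }\lambda,t.
\end{aligned}
\end{equation}

\begin{lem}\label{lem:lp}
The value of \eqref{eq:lp} is $T_p(\M)$. For $0<\theta<1$, an optimal solution can be rounded to a whole-file scheme with cache sizes $\M/(1-\theta)$ and delivery time at most $T_p(\M)/\theta$.
\end{lem}
\begin{proof}
In a plain scheme, a bit of $W^n$ that is not sent during $J(\lambda,t,n)$ must belong to $Z_\lambda(t)$. Hence the fractions sent and stored form a feasible solution. Conversely, storing exactly these bits is a valid update rule for any schedule of transmissions, provided that they fit in the sizes $M_\lambda(t)$.

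Given a solution, which we may take with $y\le1$, send the bits of $W^n$ in cyclic order, $\lceil y_{n,t}F\rceil$ of them in slot $t$. At most $v_{\lambda,t,n}F$ bits are missed in $J(\lambda,t,n)$. Letting $F\to\infty$ proves the first claim.

For the second claim, send $W^n$ whole in each slot in which $\sum_{s\le t}y_{n,s}$ reaches or passes a new positive multiple of $\theta$. A window without such a slot has $v_{\lambda,t,n}>1-\theta$. So at most $M_\lambda(t)/(1-\theta)$ files have to be stored.
\end{proof}

\section{Main Results}\label{sec:main}
\begin{thm}\label{thm:upper}
Suppose that the cache sizes take at most $D$ distinct values. The following hold for every request sequence.

(a) For $0<\epsilon\le1$,
\begin{equation*}
T_w((1+\epsilon)\M)\le\frac{36}{\epsilon}\left[2+\ln\left(D\log\frac{48\Lambda}{\epsilon}\right)\right]T^*(\M).
\end{equation*}

(b) If the caches are equal and $2\le\beta\le\Lambda$, then
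\begin{equation*}
T_w(\beta\M)\le C\left(1+\log\frac{\log\Lambda}{\log\beta}\right)T^*(\M).
\end{equation*}
\end{thm}

The proof is in Section~\ref{sec:scheme}. The next theorem, proved in Section~\ref{sec:converse}, shows that the dependence on $\Lambda$, $D$ and $\beta$ is tight, even if the uncoded scheme may split files.

\begin{thm}\label{thm:lower}
(a) For $2\le\beta\le\Lambda$, there is a request sequence for $\Lambda$ caches of size one such that
\begin{equation*}
T_p(\beta\M)\ge c\left(1+\log\frac{\log\Lambda}{\log\beta}\right)T^*(\M)>0.
\end{equation*}

(b) For $1\le D\le\Lambda$, there are $\Lambda$ caches with at most $D$ distinct sizes and a request sequence such that
\begin{equation*}
T_p(2\M)\ge c\,(1+\log D)\,T^*(\M)>0.
\end{equation*}
In both sequences, a cache receives at most one request per slot.
\end{thm}

\begin{cor}
Over all request sequences and all systems of $\Lambda$ caches with at most $D$ distinct sizes, the suprema of $T_w(2\M)/T^*(\M)$ and $T_p(2\M)/T^*(\M)$ are both $\Theta(\log D+\log\log4\Lambda)$.
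\end{cor}

The growth with $\Lambda$ and $D$ requires coding inside the caches.

\begin{thm}\label{thm:uncoded}
For all cache sizes, all request sequences and all $\epsilon>0$,
\begin{equation}\label{eq:uncoded}
T_p((1+\epsilon)\M)\le\frac{(1+\epsilon)^2}{\epsilon}\,T_u(\M).
\end{equation}
For each $\epsilon\le1/4$, there is an instance with equal caches in which $T_p((1+\epsilon)\M)\ge T_u(\M)/(48\epsilon)>0$.
\end{thm}

The proof is in Section~\ref{sec:uncoded}. For the last result, we adapt the strong lookahead of \cite{Alb}. Let $t^+$ be the first slot such that at least $k$ distinct files are requested in the network during $[t,t^+]$, or the last slot if there is none. A policy has \textit{lookahead $k$} if its actions in slot $t$ depend only on the requests up to slot $t^+$.

\begin{thm}\label{thm:online}
(a) There is a whole-file policy with cache sizes $2\M$ and lookahead $\lceil2\sum_\lambda M_\lambda\rceil$ whose delivery time on every request sequence is at most
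\begin{equation*}
\min\bigl\{32\,T_u(\M),\ C(\log D+\log\log4\Lambda)\,T^*(\M)\bigr\},
\end{equation*}
where $D$ is the number of distinct cache sizes. The policy only solves and rounds programs of the form \eqref{eq:lp}.

(b) Let $\M=(1,\dots,1)$. For every policy with cache sizes $2\M$ and lookahead $k$, even a coded and randomized one, there are arbitrarily long sequences on which its expected delivery time is at least $\frac{\Lambda}{16k}T_w(\M)$.
\end{thm}

The proof is in Section~\ref{sec:online}.

\section{A Whole-File Scheme from an Arbitrary Coded Scheme}\label{sec:scheme}
Fix a request sequence and any scheme with delivery time $T>0$. Concatenate its transmissions into one string of $TF$ bits. Let $X_t$ occupy the positions $(e_{t-1},e_t]$, with $e_0=0$. We identify a set of positions with the random bits in those positions. Fix $\sigma\in(0,1)$ and put $\rho=1-\sigma$.

We first define which files are \textit{exposed} by a part of the broadcast. A cache turns out to decode only a few files that are not exposed, and the new scheme will store those. The exposed files will be sent whole.

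\subsection{Exposed Files}\label{sec:expose}
For a set $S$ of positions and $A\subseteq[N]$, define
\begin{equation*}
\varphi(S,A)=H(S,W^A)-\rho|A|,\qquad g(S)=\min_A\varphi(S,A).
\end{equation*}
Submodularity of entropy gives
\begin{multline}\label{eq:sub}
\varphi(S,A)+\varphi(S',A')\\
\ge\varphi(S\cup S',A\cup A')+\varphi(S\cap S',A\cap A').
\end{multline}
Taking $S'=S$ shows that a union of minimizers is a minimizer. Let $A(S)$ be the largest one. We say that $S$ \textit{exposes} file $n$ if $n\in A(S)$. Informally, these are the files that $S$ would determine if a generic fraction $\rho$ of every file were given away. Note that $g(\emptyset)=0$ and $A(\emptyset)=\emptyset$.

\begin{lem}\label{lem:g}
For all sets $S,S'$ of positions:

(i) $\sigma|A(S)|\le g(S)\le H(S)$;

(ii) if $S\subseteq S'$, then $A(S)\subseteq A(S')$;

(iii) $g(S)+g(S')-g(S\cup S')\ge\sigma|A(S)\cap A(S')|$;

(iv) $H(W^B\mid S,W^{A(S)})\ge\rho|B|$ if $B\cap A(S)=\emptyset$.
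\end{lem}
\begin{proof}
We always have $\varphi(S,A)\ge H(W^A)-\rho|A|=\sigma|A|$. Together with $\varphi(S,\emptyset)=H(S)$, this gives (i). Now put $A=A(S)$ and $A'=A(S')$ in \eqref{eq:sub}. The last term is at least $\sigma|A\cap A'|$, which gives (iii). If $S\subseteq S'$, the last term is also at least $g(S)$. Then $A\cup A'$ is a minimizer for $S'$, which gives (ii). Part (iv) restates $\varphi(S,A\cup B)\ge\varphi(S,A)$.
\end{proof}

The next lemma accounts for an arbitrarily coded cache at a loss of only $1/\rho$, however many different deadlines it serves.

\begin{lem}\label{lem:mem}
Let $Z$ be a function of the library, let $S_1\subseteq\dots\subseteq S_k$, and let $n_1,\dots,n_k$ be distinct. If each $W^{n_i}$ is a function of $(Z,S_i)$, then
\begin{equation*}
|\{i:n_i\notin A(S_i)\}|\le H(Z)/\rho.
\end{equation*}
\end{lem}
\begin{proof}
Put $A_i=A(S_i)$ for $i\le k$, $A_{k+1}=[N]$ and $S_{k+1}=S_k$. The sets $A_i$ increase. Let
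\begin{equation*}
B_i=\{n_1,\dots,n_i\}\cap(A_{i+1}\setminus A_i).
\end{equation*}
If $n_j\notin A_j$, then $n_j\in B_i$ for some $i\ge j$. So it suffices to bound $\sum_i|B_i|$. Since $W^{B_i}$ is a function of $(Z,S_i)$, Lemma~\ref{lem:g}(iv) gives
\begin{align*}
\rho|B_i|&\le H(W^{B_i}\mid S_i,W^{A_i})=I(W^{B_i};Z\mid S_i,W^{A_i})\\
&\le H(Z\mid S_i,W^{A_i})-H(Z\mid S_{i+1},W^{A_{i+1}}).
\end{align*}
The sum over $i$ telescopes and is at most $H(Z)$.
\end{proof}

\subsection{How Often a File Can Be Exposed}
A \textit{hierarchy of height $L$} consists of partitions $\Pi_0,\dots,\Pi_L$ of the positions into intervals, each partition refining the next. The members of $\Pi_r$ are the \textit{blocks} of height $r$. Blocks of different heights are regarded as distinct, so they form a forest. A family $\I$ of nonempty intervals is \textit{compatible} with the hierarchy if each member lies in a block, and any two members with the same lowest containing block intersect.

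\begin{lem}\label{lem:tree}
Let $\I$ be compatible with a hierarchy of height $L$. Let $m_n$ be the largest number of pairwise disjoint members of $\I$ that each expose file $n$. Then
\begin{equation*}
\sum_n m_n\le\frac{12}{\sigma}\bigl(1+\ln(L+1)\bigr)T.
\end{equation*}
\end{lem}
\begin{proof}
Put $h_r=\sum_{P\in\Pi_r}g(P)$ for $r\le L$, and $h_r=0$ for $r>L$. By Lemma~\ref{lem:g}(i), $0\le h_r\le T$.

Consider a pair $(n,P)$ in which $P$ is a block, of height $r(P)$, that exposes $n$. For an ancestor $Q$ of $P$, let $Q^-$ and $Q^+$ be the parts of $Q$ to the left and to the right of $P$. Let $q(n,P)$ be the least height of an ancestor for which $Q^-$ or $Q^+$ exposes $n$, and put $q(n,P)=L+1$ if there is none. We estimate
\begin{equation*}
\Phi=\sum_{(n,P)}\frac1{q(n,P)-r(P)}
\end{equation*}
from both sides.

\textit{Upper bound.} For $0\le r\le L$ and $q>r$, we claim that
\begin{equation}\label{eq:count}
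|\{(n,P):P\in\Pi_r,\ q(n,P)\le q\}|\le\frac2\sigma(h_r-h_q).
\end{equation}
For $q>L$ this follows from Lemma~\ref{lem:g}(i). For $q\le L$, fix $Q\in\Pi_q$ and apply Lemma~\ref{lem:g}(iii) to $Q^-$ and $P$, for each block $P\subseteq Q$ of height $r$. The left sides add up to $\sum_{P\subseteq Q}g(P)-g(Q)$. The same holds with $Q^+$. By Lemma~\ref{lem:g}(ii), each pair counted in \eqref{eq:count} contributes $\sigma$ to one of the right sides. Summing over $Q$ proves the claim.

Put $q=r+d$ in \eqref{eq:count}, divide by $d(d+1)$, and sum over $d\ge1$ and $0\le r\le L$. Since $\sum_{d\ge j}\frac1{d(d+1)}=\frac1j$,
\begin{align}
\Phi&\le\frac2\sigma\sum_{d\ge1}\frac{h_0+\dots+h_{d-1}}{d(d+1)}
=\frac2\sigma\sum_{r=0}^L\frac{h_r}{r+1}\nonumber\\
&\le\frac2\sigma\bigl(1+\ln(L+1)\bigr)T.\label{eq:phi}
\end{align}

\textit{Lower bound.} Fix $n$ and $m_n$ disjoint members of $\I$ that expose it. Mark the lowest block containing each of them. By compatibility, these blocks are distinct. The blocks that expose $n$ form a subforest, which is closed under taking ancestors and contains the marked blocks. Whenever a block has two or more children in this subforest, delete the edges to those children. What remains is a union of vertical paths. We show that a path with $s\ge1$ marks contributes at least $s/6$ to $\Phi$.

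Let the top of the path have height $z-1$, and let the marks have heights $r_1>\dots>r_s$. Every block $P$ on the path has the following two properties.

First, $q(n,P)\le z$. Indeed, either $z=L+1$, or the ancestor at height $z$ has a second child that exposes $n$.

Second, $q(n,P)\le r_i$ whenever $r(P)<r_{i+2}$. The three intervals marked at heights $r_i,r_{i+1},r_{i+2}$ lie in the ancestor $Q$ of height $r_i$, and none lies inside $P$. Any of them that meets $P$ must contain an end position of $P$. They are disjoint, so one of them misses $P$ and lies in $Q^-$ or $Q^+$.

Put $p=\lceil s/2\rceil$, $z_{-1}=z_0=z$, and $z_i=r_{2i-1}$ for $i\in[p]$. By the two properties, $q(n,P)\le z_{i-1}$ whenever $z_{i+1}\le r(P)<z_i$ and $0\le i<p$. Let $d_i=z_i-z_{i+1}$, so that $d_{-1}=0$ and $d_i\ge1$ for $0\le i<p$. The blocks with heights in $[z_{i+1},z_i)$ contribute at least
\begin{align*}
\sum_{j=d_{i-1}+1}^{d_{i-1}+d_i}\frac1j
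&\ge\ln\frac{d_{i-1}+d_i+1}{d_{i-1}+1}\\
&\ge\frac{\ln2}2+\frac12\ln\frac{d_i+1}{d_{i-1}+1}.
\end{align*}
The last step uses $(a+b+1)^2-2(a+1)(b+1)=a^2+b^2-1\ge0$ for $b\ge1$. Summed over $i$, the last terms telescope to a nonnegative number. The path therefore contributes at least $p\ln2/2\ge s/6$.

Hence $\Phi\ge\sum_n m_n/6$, and \eqref{eq:phi} completes the proof.
\end{proof}

\subsection{Delivery and Cache Update}
Fix a hierarchy, a compatible family $\I$, and a positive integer $b_\lambda$ for each cache. These are chosen in the next two subsections. The \textit{base schedule} consists of the following transmissions.
\begin{itemize}
\item For each $n$, pierce the members of $\I$ that expose $n$ with at most $m_n$ positions. Send $W^n$ in the slots that contain these positions.
\item In each slot $t$, send all files in $A(X_t)$.
\end{itemize}

Call $t$ a \textit{refresh slot} for cache $\lambda$ if $(e_{t-1},e_t]$ contains a multiple of $b_\lambda$. There are at most $TF/b_\lambda$ such slots. Let $\CC_\lambda(t)$ be the set of files $n$ whose window $J(\lambda,t,n)$ exists and contains neither a refresh slot for $\lambda$ nor a base transmission of $W^n$. The base schedule ensures the following property.

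\smallskip\noindent\textbf{(P)} If $n\in\CC_\lambda(t)$ has window $[t,t']$, then $n$ is exposed neither by $X_{t'}$ nor by a member of $\I$ inside $(e_{t-1},e_{t'}]$.\smallskip

Cache $\lambda$ holds the files $\CC_\lambda(t)$ at the start of slot $t$. In a refresh slot $t$ for $\lambda$, the server additionally sends
\begin{equation*}
\CC_\lambda(t+1)\cup\bigl(\R_\lambda(t)\setminus A(X_t)\bigr).
\end{equation*}
So in a refresh slot, everything that the cache and its users need is on the link. In any other slot, each file of $\R_\lambda(t)\cup\CC_\lambda(t+1)$ is either sent by the base schedule or belongs to $\CC_\lambda(t)$, by definition. The scheme is therefore valid provided that $\CC_\lambda(1)=\emptyset$.

Suppose that $|\CC_\lambda(t)|\le\beta M_\lambda$ for all $\lambda$ and $t$, where $\beta\ge1/\rho$. Lemma~\ref{lem:mem}, with $Z=Z_\lambda(t)$ and all $S_i=X_t$, gives
\begin{equation}\label{eq:oneslot}
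|\R_\lambda(t)\setminus A(X_t)|\le M_\lambda/\rho.
\end{equation}
Also, $\sum_t|A(X_t)|\le T/\sigma$ by Lemma~\ref{lem:g}(i). By Lemma~\ref{lem:tree}, the delivery time is at most
\begin{equation}\label{eq:cost}
\frac{13+12\ln(L+1)}{\sigma}\,T+\sum_\lambda\frac{2\beta M_\lambda F}{b_\lambda}\,T.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}(a)}
Take $\sigma=\epsilon/3$ and $\beta=1+\epsilon$, so that $(1+\sigma)/\rho\le\beta$. Let $a_\lambda$ be the largest power of two not exceeding $1+\sigma M_\lambda F$. Let $b_\lambda$ be the least power of two that is at least $2\Lambda M_\lambda F$. Then $1\le b_\lambda/a_\lambda\le24\Lambda/\epsilon$.

For each power of two $w$ in $\bigcup_\lambda[a_\lambda,b_\lambda]$, partition the positions into blocks $(iw,(i+1)w]$, truncating the last block if necessary. These partitions form a hierarchy with
\begin{equation*}
L+1\le D\log(48\Lambda/\epsilon).
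\end{equation*}
Let $\I$ consist of the nonempty intervals $(u,v]$ such that, for some $\lambda$, $a_\lambda$ divides $u$ and $(u,v]$ lies in a block of length $b_\lambda$.

To check compatibility, let $P$ be the lowest block containing such an interval, and let $w\le b_\lambda$ be its length before truncation. If $w/2$ is a block length, the interval contains the last position of the first half of $P$. Otherwise $w\le a_\lambda$, so $w$ divides $u$ and the interval contains the first position of $P$. Which case occurs depends only on $P$. Hence $\I$ is compatible.

It remains to bound $|\CC_\lambda(t)|$. Let $u$ be the least multiple of $a_\lambda$ with $u\ge e_{t-1}$. Let $Z$ consist of $Z_\lambda(t)$ and the broadcast bits in $(e_{t-1},u]$. Then $H(Z)\le(1+\sigma)M_\lambda$, and $H(Z)=0$ if $t=1$.

A file $n\in\CC_\lambda(t)$ with window $[t,t']$ is a function of $Z$ and $(u,e_{t'}]$. This interval contains no multiple of $b_\lambda$, so it is empty or belongs to $\I$. By (P), it does not expose $n$. These intervals are nested as $n$ varies, and Lemma~\ref{lem:mem} gives
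\begin{equation*}
|\CC_\lambda(t)|\le H(Z)/\rho\le(1+\epsilon)M_\lambda,\qquad\CC_\lambda(1)=\emptyset.
\end{equation*}
The second term of \eqref{eq:cost} is at most $2T$. The total is thus at most $(41+36\ln(L+1))T/\epsilon$. Taking the infimum over the original schemes proves part (a).\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}(b)}\label{sec:large}
Let all caches have size $M$. If $\beta<400\log^2\Lambda$, then $1+\log(\log\Lambda/\log\beta)\ge c\log\log4\Lambda$, and part (a) with $\epsilon=1$ suffices. Assume therefore that $\beta\ge400\log^2\Lambda$. Set $\sigma=1/2$ and
\begin{equation*}
B=\lfloor\sqrt\beta\rfloor,\quad L=\left\lceil\frac{2\log\Lambda}{\log B}\right\rceil,\quad a=\lceil MF\rceil,\quad b_\lambda=aB^L.
\end{equation*}
Then $L+1\le4\log\Lambda$ and $L+1\le10\log\Lambda/\log\beta$. Use the block lengths $aB^r$, $0\le r\le L$, and let $\I$ consist of all nonempty prefixes of blocks. Each member is a prefix of its lowest containing block, so $\I$ is compatible.

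A file in $\CC_\lambda(1)$ would be a function of $(0,e_{t'}]$ alone, and this interval is a prefix of a top block. Lemma~\ref{lem:mem} with constant $Z$ would then contradict (P). So $\CC_\lambda(1)=\emptyset$.

Now fix $\lambda$ and $t$, and put $p=e_{t-1}$. For each $0\le r\le L$, call the $B$ smallest multiples of $aB^r$ that are at least $p$ \textit{anchors}. Consider $n\in\CC_\lambda(t)$ with window $[t,t']$, and put $e=e_{t'}$.

If $[p,e)$ contains no multiple of $a$, then $W^n$ is determined by $Z_\lambda(t)$ and the next $a-1$ broadcast bits. There are at most $2M$ such files.

Otherwise, take the largest $r\le L$ for which $[p,e)$ contains a multiple of $aB^r$, and let $u$ be the last such multiple. If $r<L$, there are fewer than $B$ such multiples. If $r=L$, then $u=p$, because the window has no refresh slot. In both cases $u$ is an anchor, and we assign $n$ to it. Moreover, $(u,e]\in\I$, so $(u,e]$ does not expose $n$.

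Fix an anchor $u$ to which some file is assigned, and let $s$ be the slot containing position $u+1$. Each assigned file has $t'\ge s$. By (P) and \eqref{eq:oneslot}, at most $2M$ of them have $t'=s$. One with $t'>s$ is a function of $Z_\lambda(s+1)$ and $(e_s,e]$. This interval lies in $(u,e]$, so it does not expose the file. By Lemma~\ref{lem:mem}, there are at most $2M$ of these as well. Therefore
\begin{equation*}
|\CC_\lambda(t)|\le2M+4MB(L+1)\le20MB\log\Lambda\le\beta M.
\end{equation*}
Since $b_\lambda\ge\Lambda^2MF$ and $\beta\le\Lambda$, the second term of \eqref{eq:cost} is at most $2T$. The bound $L+1\le10\log\Lambda/\log\beta$ proves part (b).\hfill$\square$

\section{Converse}\label{sec:converse}
To prove Theorem~\ref{thm:lower}, we construct a broadcast from which each file can be decoded in many disjoint time intervals. The requests then force a plain scheme to resend the file for a constant fraction of these intervals, on average.

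\subsection{The Coded Broadcast}
Fix an integer $L\ge4$ and let $\kappa=\lfloor L/4\rfloor$. The files are $W^{j,x}$, with $j\in[\kappa]$ and $x\in[2^L]$. Put $W^{j,x}=0$ for all other integers $x$. Number the slots by $t\in(-2^L,2^L]$. In slot $t$, the server sends the files $W^{j,t}$, $j\in[\kappa]$, if $t\ge1$. In every slot it also sends
\begin{equation}\label{eq:code}
Y^r_t=\bigoplus_{j=1}^{\min(r,\kappa)}W^{j,\,t+2^{r-j}},\qquad r\in[L].
\end{equation}
All these symbols vanish for $t$ outside the range of slots. The delivery time is at most $3L2^L$.

\begin{lem}\label{lem:decode}
If $j\in[\kappa]$, $\ell\ge0$ and $\ell+2j\le L$, then $W^{j,x}$ is an XOR of symbols sent in the slots $[x-2^{\ell+2j-1},\,x-2^\ell]$.
\end{lem}
\begin{proof}
We use induction on $j$. Put $r=\ell+j+1\le L$ and $t=x-2^{\ell+1}$. Slot $t$ lies in the stated range, and $Y^r_t$ contains the term $W^{j,x}$. Its other terms are $W^{i,x_i}$ with $i\ne j$ and $x_i=t+2^{r-i}$.

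If $i>j$, then $t<x_i\le x-2^\ell$, and this term is sent uncoded in slot $x_i$.

If $i<j$, apply the induction hypothesis with $\ell'=r-i$. This is allowed because $\ell'+2i=r+i\le\ell+2j$. It expresses the term through the slots $[x_i-2^{r+i-1},\,t]$. Since $x_i\ge x$, these slots lie in the stated range.

Hence all the other terms can be cancelled.
\end{proof}

\subsection{The Requests}
For each $j\in[\kappa]$ and each multiple $\ell\ge0$ of $4j$ with $\ell+4j\le L$, create a group of $w=2^{\ell+2j}$ caches of size one, indexed modulo $w$. For $x\in[2^L]$, file $W^{j,x}$ is requested in slot $x-2^\ell$ at cache $x\bmod w$ of this group. The number of caches is at most $\sum_{j\ge1}2\cdot2^{L-2j}<2^L$.

For one cache, the decoding ranges in Lemma~\ref{lem:decode} are pairwise disjoint. The cache keeps the running XOR of the symbols needed for its next request, which takes $F$ bits. Thus
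\begin{equation}\label{eq:codedcost}
T^*(\M)\le3L2^L.
\end{equation}

\subsection{Lower Bound for Plain Schemes}
Consider a plain scheme with cache sizes $\beta\M$, where $\beta\ge2$. Associate with the request for $W^{j,x}$ in group $(j,\ell)$ the \textit{zone} of slots
\begin{equation*}
(x-2^{\ell+4j},\ x-2^\ell].
\end{equation*}
It lies within the range of slots and has at least $4^jw/2$ slots. The zones of one file are pairwise disjoint.

A bit of the file that is not sent in the zone must stay in the requesting cache throughout the zone. The group has memory $\beta w$ for $2^{L+1}$ slots. So the amount left unsent in the zones of this group, in units of files, is at most
\begin{equation*}
\frac{\beta w2^{L+1}}{4^jw/2}=\frac{4\beta}{4^j}\,2^L.
\end{equation*}
Let $j_0=\lceil(3+\log\beta)/2\rceil\le3\log\beta$. For $j\ge j_0$, this amount is at most $2^{L-1}$, so at least $2^{L-1}$ is sent. No transmission is counted for two groups, and there are $\lfloor L/(4j)\rfloor\ge L/(8j)$ groups for each $j$. Consequently,
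\begin{equation}\label{eq:gap}
\frac{T_p(\beta\M)}{T^*(\M)}\ge\frac1{48}\sum_{j=j_0}^{\kappa}\frac1j\ge\frac1{48}\ln\frac{L}{12\log\beta}.
\end{equation}

For part (a), take $L=\lfloor\log\Lambda\rfloor$ and leave the remaining caches idle.

For part (b), merge each group into one cache of size $w$. Both \eqref{eq:codedcost} and \eqref{eq:gap} remain valid, and a cache still receives at most one request per slot. There are now at most $L^2$ caches. Take $L=\lfloor\sqrt D\rfloor$ and $\beta=2$, and add idle caches of a size already in use.

If $L<4$, or the last bound in \eqref{eq:gap} is below $1$, use instead a sequence with a single request, for which the ratio is $1$. This proves Theorem~\ref{thm:lower}.\hfill$\square$

\section{The Coding Gain under Uncoded Prefetching}\label{sec:uncoded}
Fix a scheme with uncoded prefetching, cache sizes $\M$ and delivery time $T$. We regard each $Z_\lambda(t)$ as a set of library bits.

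\subsection{A Bound on Disjoint Windows}
\begin{lem}\label{lem:windows}
Let $\Omega$ be a set of pairs $(\lambda,t)$. Let $\mathcal J$ be a collection of windows $J(\lambda,t,n)$ with $(\lambda,t)\in\Omega$, in which the windows of each file are pairwise disjoint. Then
\begin{equation*}
|\mathcal J|\le T+\sum_{(\lambda,t)\in\Omega}M_\lambda(t).
\end{equation*}
\end{lem}
\begin{proof}
Let $G_t$ be the union of the sets $Z_\lambda(t)$ with $(\lambda,t)\in\Omega$. For a set $S$ of library bits, let $\cl_tS$ be the set of library bits that are functions of $(S,X_t)$. For each slot $s$, define
\begin{equation*}
K_s(s-1)=\emptyset,\quad K_s(t)=\cl_t\bigl(K_s(t-1)\cup G_t\bigr)\quad(t\ge s).
\end{equation*}
By induction on $t$, $K_s(t)\supseteq K_{s+1}(t)$. Likewise, if $(\lambda,s)\in\Omega$ and $t\ge s$, then $K_s(t)$ contains $Z_\lambda(t+1)$ and all files in $\R_\lambda(t)$.

Let $E_t=\bigcup_{s\le t}\bigl(K_s(t)\setminus K_s(t-1)\bigr)$. For each window of file $n$ in $\mathcal J$, every bit of $W^n$ belongs to $E_t$ for some $t$ in that window. By disjointness, $F|\mathcal J|\le\sum_t|E_t|$. It remains to prove $|E_t|\le|G_t|+|X_t|$.

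Fix $t$. Order the sets $K_s(t-1)\cup G_t$ as $S_1\subseteq\dots\subseteq S_t$. Put $V_i=\cl_tS_i$ and $V_0=\emptyset$. A bit of $E_t\setminus G_t$ lies in some $V_i\setminus S_i$. For the least such $i$, it lies in $\Delta_i=V_i\setminus(S_i\cup V_{i-1})$. Since the library bits are independent,
\begin{align*}
|\Delta_i|/F&=H(V_i\mid S_i,V_{i-1})=I(V_i;X_t\mid S_i,V_{i-1})\\
&\le H(X_t\mid V_{i-1})-H(X_t\mid V_i).
\end{align*}
Summing gives $\sum_i|\Delta_i|\le|X_t|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uncoded}}
By Lemma~\ref{lem:lp} and linear programming duality,
\begin{equation}\label{eq:dual}
T_p((1+\epsilon)\M)=\sum_{\lambda,t,n}z_{\lambda,t,n}-(1+\epsilon)\sum_{\lambda,t}p_{\lambda,t}M_\lambda(t)
\end{equation}
for some $z,p\ge0$ that satisfy $z_{\lambda,t,n}\le p_{\lambda,t}$ and
\begin{equation}\label{eq:pack}
\sum_{(\lambda,t):\,s\in J(\lambda,t,n)}z_{\lambda,t,n}\le1\qquad\text{for all }n,s.
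\end{equation}
Since $z\le1$, we may assume that $p\le1$.

Put $\theta=\epsilon/(1+\epsilon)$. Include each pair $(\lambda,t)$ in $\Omega$ independently with probability $\theta p_{\lambda,t}$. If it is included, select each of its windows independently with probability $z_{\lambda,t,n}/p_{\lambda,t}$. The windows of a fixed file are then selected independently, with probabilities $\theta z_{\lambda,t,n}$.

Keep a selected window if no other selected window of the same file contains its first slot. The kept windows of each file are pairwise disjoint. By \eqref{eq:pack} and the union bound, a window is kept with probability at least $\theta(1-\theta)z_{\lambda,t,n}$. Taking expectations in Lemma~\ref{lem:windows},
\begin{equation*}
\theta(1-\theta)\sum z_{\lambda,t,n}\le T+\theta\sum p_{\lambda,t}M_\lambda(t).
\end{equation*}
Divide by $\theta(1-\theta)=\epsilon/(1+\epsilon)^2$ and use \eqref{eq:dual}. This proves \eqref{eq:uncoded}.

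For the second claim, take $N=\Lambda=\lfloor1/(2\epsilon)\rfloor\ge2$ and $M_\lambda=\Lambda-1$. There are $\Lambda^2+1$ slots. In a slot $t\equiv1\pmod\Lambda$, all files are requested at every cache. In every other slot, $\R_\lambda(t)=[N]\setminus\{\lambda\}$.

A coded scheme sends the library in slot $1$, and cache $\lambda$ keeps every file except $W^\lambda$. It then sends $\bigoplus_nW^n$ in each later slot $t\equiv1$. So $T_u(\M)\le2\Lambda$.

Now take a solution of \eqref{eq:lp} for the sizes $(1+\epsilon)M_\lambda\le\Lambda-\frac12$. Divide the slots after the first into $\Lambda$ periods of $\Lambda$ consecutive slots. Fix a period, and let $R$ be the total amount sent in it. For each of its first $\Lambda-1$ slots $t$, the constraints for $(\lambda,t)$ give
\begin{equation*}
\sum_{n}y_{n,t}+\sum_{s\text{ in the period}}y_{\lambda,s}\ge\tfrac12.
\end{equation*}
Averaging over $\lambda$ and summing over $t$ gives $2R\ge(\Lambda-1)/2$. Hence $T_p((1+\epsilon)\M)\ge\Lambda(\Lambda-1)/4$, and the ratio is at least $(\Lambda-1)/8\ge1/(48\epsilon)$.\hfill$\square$

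This instance also shows that some extra memory is necessary in Theorem~\ref{thm:upper}. Without it, the gain can be linear in $\Lambda$.

\section{Online Caching with Lookahead}\label{sec:online}
\subsection{Proof of Theorem~\ref{thm:online}(a)}
Put $M_\Sigma=\sum_\lambda M_\lambda$. The policy works in phases. A phase starting in slot $t$ ends in slot $t^+$, so its requests are known when it starts. The policy empties the caches, solves \eqref{eq:lp} for the phase with sizes $\frac43\M$, and rounds the solution by Lemma~\ref{lem:lp} with $\theta=\frac13$. It uses cache sizes $2\M$, and its cost in a phase is at most three times $T_p(\frac43\M)$ for that phase.

Consider any scheme with sizes $\M$ for the whole sequence. Let it spend $T_i$ in phase $i$, and $T$ in total. In every phase except possibly the last, the cache contents at its start and its transmissions determine at least $2M_\Sigma$ files. Hence $T_i\ge M_\Sigma$ in these phases.

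Adding those cache contents to the first transmission of a phase gives a scheme for that phase with initially empty caches. This step preserves uncoded prefetching. It costs at most $M_\Sigma$ per phase, and nothing in the first phase. The resulting schemes therefore cost at most $2T$ in total.

Apply Theorem~\ref{thm:upper}(a) or Theorem~\ref{thm:uncoded} to each phase, with $\epsilon=\frac13$. In the latter case the overall factor is $2\cdot3\cdot\frac{16}3=32$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:online}(b)}
Take $k$ groups of four files, and let the number of slots $\tau$ be a multiple of $2k\Lambda$. In slot $t$, the only request is at cache $t\bmod\Lambda$, for an independently and uniformly chosen file of group $t\bmod k$. A scheme that knows the sequence can send the library once every $\Lambda$ slots, and each cache keeps the one file it needs. Thus $T_w(\M)\le4k\tau/\Lambda$.

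Any $k$ consecutive requests are distinct, so $t^+\le t+k-1$. Consider $2k$ consecutive slots starting at $t$. Condition on the random choices of the policy and on the requests before slot $t+k$. This fixes the cache contents at the start of slot $t$ as functions of the library.

Let $Z$ be those contents for the at most $k$ caches that have a request in the last $k$ slots. Then $H(Z)\le2k$. Let $A$ be the set of $k$ files requested in those slots. The chain rule and the independence of the files give
\begin{equation*}
I(W^A;Z)\le\sum_{n\in A}I(W^n;Z\mid W^{[n-1]}).
\end{equation*}
Each file belongs to $A$ with probability $1/4$, so the right side has expectation at most $H(Z)/4\le k/2$.

The transmissions in the $2k$ slots, together with $Z$, determine $W^A$. Their expected delivery time is therefore at least $k/2$. Summing over disjoint sets of $2k$ slots gives at least $\tau/4$, and some request sequence attains this expectation or more.\hfill$\square$

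\section{Examples}\label{sec:ex}
\noindent\textit{Example 1: One user per cache.} Let all caches have integer size $M\le N/2$. As $\Lambda$ grows, the rate of decentralized coded caching \cite{MNdec} tends to $(N-M)/M$ per slot. With foresight, the server can instead send the library once every $M+1$ slots, while each cache keeps its next $M$ requests. This costs $N/(M+1)$ per slot, which is of the same order and involves no coding. Theorem~\ref{thm:upper} extends this observation to all request sequences and all codes, at the stated cost in memory and time.

\smallskip\noindent\textit{Example 2: Decoding \eqref{eq:code}.} Let $\kappa=3$, $j=2$ and $\ell=0$. Two of the transmitted symbols are
\begin{align*}
Y^4_{x-6}&=W^{1,x+2}\oplus W^{2,x-2}\oplus W^{3,x-4},\\
Y^3_{x-2}&=W^{1,x+2}\oplus W^{2,x}\oplus W^{3,x-1}.
\end{align*}
Listing the symbols in order of arrival,
\begin{multline*}
W^{2,x}=Y^4_{x-6}\oplus W^{3,x-4}\oplus W^{2,x-2}\\
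\oplus Y^3_{x-2}\oplus W^{3,x-1}.
\end{multline*}
The cache stores $Y^4_{x-6}$ in coded form and cancels its terms later. By Theorem~\ref{thm:uncoded}, the unbounded gain in \eqref{eq:gap} cannot be obtained without storing coded content.

\section{Conclusion}
For known demands, we determined the order of the largest gain of coding over uncoded broadcast with doubled caches. It is constant under uncoded prefetching, $\Theta(\log\log\Lambda)$ for arbitrary codes with equal caches, and $\Theta(\log\Lambda)$ for arbitrary codes with arbitrary cache sizes. A lookahead proportional to the total cache size can replace full knowledge of the demands. These results concern the total delivery time, and they do not bound the load of individual slots. For equal caches, the factors $1/\epsilon$ and $\log\log\Lambda$ in Theorem~\ref{thm:upper}(a) are each necessary, but we have not shown that their product is.

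\end{document}
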